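# Fundamental Limits of Concurrent Beam Acquisition with a Limited Number of Beam Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent beam exploration (`CBE`) finds the best of $N$ millimeter wave beams by repeating $\log_2 N$ beam groups (BGs), each of which shares the transmit power among half of the beams. We determine how much can be gained with $m$ BGs. We use the stationary Gaussian model for which `CBE` was proposed, with known main-lobe gain, positive sidelobe gain and noise power. Our impossibility results cover all groupings, including those with unequal powers. For $N\ge16$ and $2\log_2N\le m\le N$, we find the optimal error exponent up to absolute constants. With $M=m/\ln N$, it grows like $M\ln M$ without feedback and like $\min\{m,M^2\}$ with feedback, until it saturates at an explicit level. In particular, twice as many BGs as `CBE` uses give $\Omega(\log N)$ times its exponent.

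Next, we find the leading constants when the gains and noise power are fixed, $N\to\infty$, and $N=m^{\ell+o(1)}$ for a non-integer $\ell>1$. Without feedback the constant is a staircase in $\ell$, and feedback multiplies it by exactly $8\lfloor\ell\rfloor$. In the same regime, we determine the shortest deadline without feedback, within a factor $1+o(1)$, for every vanishing error target $m^{-\eta+o(1)}$ with $\eta\ge0$. For $\eta=0$, its leading constant is proportional to $(\lfloor\ell\rfloor+\sqrt{\ell-\lfloor\ell\rfloor})^2$.

## I. Introduction

### A. Context and Background

A millimeter wave (mm-wave) base station must learn which of its $N$ beams points at a user before it can serve that user. Exhaustive search needs $N$ distinct training patterns, whereas a synchronization burst supports only a limited number of them [1]. Ghatak [1] proposed `CBE`, in which the $k$-th BG contains the beams whose index has a one in the $k$-th binary place. The $\log_2N$ BGs are repeated until the deadline, and the index of the best beam is decoded from them.

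This is the fewest equal-power BGs that can distinguish all the beams. However, each beam receives only a fraction $2/N$ of the power, and it must be detected against the sidelobes of the other beams. More BGs allow smaller groups, but leave fewer slots for each group. This trade-off is our subject.

### B. Related Work

**On multi-beam training:** The reward model of [1] comes from Wei *et al.* [2], who studied fixed-confidence beam alignment. The grouping of [1] was extended to bandits with averaged rewards in [3]. Other coded and multi-beam schemes appear in [4]–[6]. Liu *et al.* [7] showed that exhaustive search has a larger error exponent than hierarchical search. Li *et al.* [8] improved on both by shortlisting beams and measuring them again, an idea that we use in Section IV.

**On controlled sensing and group testing:** Kaspi *et al.* [9] studied search in which the noise grows with the size of the query, with no limit on the number of distinct queries. For a given set of controls, Nitinawarat *et al.* [10] characterized the open-loop exponent and bounded the feedback exponent. Our problem also requires choosing the controls. Forming groups from a $q$-ary code is due to Kautz and Singleton [11]. Noiseless search with small groups was studied by Katona [12] and by Gebhard *et al.* [13], whose thresholds also contain integer parts.

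**On coding with nonnegative inputs:** Without feedback, our problem resembles signaling over an optical intensity channel [14], whose low-SNR capacity was found by Li [15]. That result concerns exponentially many messages, whereas our exact deadline concerns polynomially many. Euclidean packings of the $\ell_1$ ball are known up to constants from Schütt's work [16], which already accounts for the order $M\ln M$ above. We use Gallager's bound [17] and the sphere-packing and straight-line arguments of Shannon, Gallager and Berlekamp [18]. Our feedback converse is a real-valued version of the passage to a spread subfamily used for sunflowers [19].

### C. Motivation

The multi-beam schemes above are analyzed for particular groupings. We know of no bound that holds for every choice of $m$ BGs under power splitting and is matched by a scheme. Such a bound is needed to tell how far `CBE` can be improved.

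### D. Contributions and Organization

The order results below assume $N\ge16$ and $2\log_2N\le m\le N$. The exact constants are for fixed gains and noise power as $N\to\infty$.

- Without feedback, we find the order of the optimal exponent. We also find its exact constant when $N=m^{\ell+o(1)}$ with non-integer $\ell>1$, and when $\ln N\ll m=N^{o(1)}$ (Theorem 1).
- With feedback, we find the order of the optimal exponent, whose growth law changes at $m\approx\ln^2N$. We find the exact constant for $\ln^2N\ll m\ll N$. One feedback message suffices for both results (Theorem 2).
- Without feedback and for non-integer $\ell>1$, we find the asymptotically exact deadline for every vanishing error target $m^{-\eta+o(1)}$ (Theorem 3).

Section II gives the model. Sections III and IV treat the exponent without and with feedback, and Section V treats the deadline. Section VI discusses system design, and Section VII concludes.

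## II. System Model and Problem Statement

### A. Beam Groups and Rewards

The best beam $\theta$ is uniform on $\{1,\dots,N\}$. It has gain $G$, and every other beam has gain $g$, where $G>g>0$. A *design* consists of at most $m$ BGs. The $k$-th BG gives beam $i$ a share $w_{ik}\ge0$ of the power, with $\sum_iw_{ik}=1$. We call $\mathbf w_i=(w_{ik})_k$ the *signature* of beam $i$. An *equal-power* BG divides the power equally among a set of beams. Empty BGs in our constructions are dropped.

One BG is sent per slot. Given $\theta$, the $k$-th BG returns a fresh sample from $P_{rw_{\theta k}}$, where

$$r=\frac{G-g}{g},\qquad P_x=\mathcal N\big(g(1+x),\,2\sigma^2g(1+x)\big).$$

The second argument is the variance, and $p_x$ denotes the density. For equal-power BGs of size $N/2$, these are the distributions used in [1]. We take this Gaussian law as exact and treat $G,g,\sigma$ as known.

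### B. Error Exponent and Deadline Problems

In the *broadcast* mode (B), the sequence of BGs is fixed in advance. In the *feedback* mode (F), the next BG may depend on past observations, but it must belong to the design. Every BG of the design counts toward $m$, whether or not it is sent in a given run.

Let $\mathcal P_X(T)$ be the infimum of $\mathbb P(\hat\theta\ne\theta)$ over designs, schedules and decision rules with $T$ slots in mode $X$. Randomization cannot reduce this average error. We study

$$\mathrm P_1:\ E_X=\limsup_{T\to\infty}-\tfrac1T\ln\mathcal P_X(T),\qquad \mathrm P_2:\ T_{\rm B}(\delta)=\min\{T:\mathcal P_{\rm B}(T)\le\delta\}.$$

Our lower bounds on $E_X$ also hold for the lower limit. Clearly $E_{\rm B}\le E_{\rm F}$. We write $\asymp$ and $\gtrsim$ for relations up to absolute constants, and $\sim$ when the ratio tends to one.

| Symbol | Definition |
|---|---|
| $\kappa,\ J$ | $g/(4\sigma^2)$ and $\frac12+2\kappa$ |
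| $\phi(x)$ | Kullback–Leibler divergence $D(P_0\Vert P_x)$ |
| $\Phi(x)$ | $\frac12\ln(1+x)+\kappa x$ |
| $H(y)$ | $\phi(ry/N)/y$ |
| $L,\ M$ | $\ln N$ and $m/L$ |
| $Q_{\rm B},\ Q_{\rm F}$ | $M\ln M$ and $\min\{m,M^2\}$ |

### C. Characterization of the Rewards

**Lemma 1.** Let $x,y\ge0$ and $s\in[0,1]$.

(a) $D(P_x\Vert P_y)\le J(x-y)^2/2$. Under $P_x$, the variance of $\ln(p_x/p_y)$ is at most $(1+x)J(x-y)^2$.

(b) The function $\phi$ increases, and $\phi(x)/x^2$ decreases from the limit $J/2$ at zero. Also $\phi(x)\le\Phi(x)\le Jx$.

(c) $\int p_0^{1-s}p_x^s\le e^{-s(1-s)\phi(x)}$.

(d) $H(y)\asymp H(y')$ whenever $y\asymp y'$. For $Q\ge1$,
$$\max_{1\le y\le Q}H(y)\ge\tfrac18\min\{Jr^2Q/N^2,\ \Phi(r/N)\}.$$

*Proof:* See Appendix A. ∎

All our upper bounds on exponents use the following standard change of measure.

**Lemma 2.** Fix a design, a schedule and $\mathbf z\in[0,1]^m$. For a vector $\mathbf t$ of time fractions, let
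$$D_i(\mathbf t)=\sum_kt_kD(P_{rz_k}\Vert P_{rw_{ik}}).$$
Suppose that, for every $\mathbf t$ the schedule can produce, at least two beams have $D_i(\mathbf t)\le A$. Then every decision rule has error at least $\frac1{2N}e^{-AT-C\sqrt T}$, where $C=r\sqrt{2N(1+r)J}$.

*Proof:* Let $\mathbb P_i$ be the law of the observations when $\theta=i$. Let $\mathbb P_{\mathbf z}$ be their law when BG $k$ returns samples from $P_{rz_k}$. Under $\mathbb P_{\mathbf z}$,
$$\ln(d\mathbb P_{\mathbf z}/d\mathbb P_i)=TD_i(\mathbf t)+\xi_i,$$
where $\mathbf t$ is the realized allocation and $\xi_i$ is a sum of $T$ martingale differences. By Lemma 1(a), its variance is at most $T(1+r)Jr^2$. By Chebyshev's inequality, all $\xi_i\le C\sqrt T$ with probability at least $1/2$. On this event, some $i\ne\hat\theta$ has $d\mathbb P_i/d\mathbb P_{\mathbf z}\ge e^{-AT-C\sqrt T}$. Finally,
$$\sum_i\mathbb P_i(\hat\theta\ne i)=\mathbb E_{\mathbf z}\sum_{i\ne\hat\theta}\frac{d\mathbb P_i}{d\mathbb P_{\mathbf z}}.\qquad∎$$

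**Lemma 3.** For all $N\ge2$ and all $m$,
$$E_{\rm F}\le\min\Big\{\frac{N}{N-1}\Phi\Big(\frac rN\Big),\ \frac{Jr^2m}{2(N-1)^2}\Big\}.$$

*Proof:* Use Lemma 2 with $\mathbf z=0$. The second smallest of $N$ nonnegative numbers is at most their sum divided by $N-1$. Since $\phi\le\Phi$ and $\Phi$ is concave, $\sum_iD_i\le N\Phi(r/N)$. This gives the first bound. For the second, Lemma 1(a) gives
$$\sum_i\sqrt{D_i}\le r\sqrt{J/2}\sum_i\sum_k\sqrt{t_k}\,w_{ik}\le r\sqrt{Jm/2}.\qquad∎$$

## III. Coded Exploration without Feedback

### A. Beam Grouping

A BG *separates* two beams if it contains exactly one of them. Suppose that equal-power BGs of size at most $B$ are each sent $n$ times, and that any two candidate beams are separated by at least $\Delta$ of them. The union and Bhattacharyya bounds, with Lemma 1(c) at $s=1/2$, show that maximum likelihood (ML) decoding has error at most

$$N\exp\big(-n\Delta\,\phi(r/B)/4\big).\tag{1}$$

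**Lemma 4.** (a) Let $N\ge16$ and $n_0=\lceil2\log_2N\rceil$. There are $N$ binary words of length $n_0$ whose weights and pairwise distances are at least $n_0/10$. If $m\ge n_0$, then $E_{\rm B}\ge\phi(r/N)/40$.

(b) Let $q\ge2$ and $d\ge1$ be integers with $2dq\le m$ and $q^{d+1}\ge4^dN$. Then
$$E_{\rm B}\ge\frac1{4q}\,\phi\Big(\frac r{\lceil N/q\rceil}\Big).\tag{2}$$

*Proof:* (a) The binary entropy of $0.1$ is below $0.47$ bits. Greedy selection starting from the zero word therefore gives at least $2^{0.53n_0}\ge N+1$ words at pairwise distance at least $n_0/10$. Discard the zero word and assign one word to each beam. Let BG $k$ contain the beams with a one in position $k$. Apply (1) with $B=N$ and $n=\lfloor T/n_0\rfloor$.

(b) Take a maximal code in $\mathbb Z_q^{2d}$ that has minimum distance at least $d$ and is closed under adding the all-one word. Every word is within distance $d-1$ of this code, since otherwise its orbit could be added. A ball of radius $d-1$ has at most $4^dq^{d-1}$ words, so the code has at least $q^{d+1}/4^d\ge N$ words.

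Assign to the beams $N$ words taken from $\lceil N/q\rceil$ orbits. For each position and symbol, form the BG of the beams having that symbol in that position. An orbit uses each symbol once per position, so each BG has at most $\lceil N/q\rceil$ beams. Any two beams are separated by at least $2d$ of the $2dq$ BGs. Apply (1) with $n=\lfloor T/(2dq)\rfloor$. ∎

**Example:** For $d=1$, the beams occupy distinct cells of a $q\times q$ array, and the BGs are its rows and columns. Theorem 1 shows that this is asymptotically optimal when $N=m^{\ell+o(1)}$ with $1<\ell<2$.

### B. Limit of Every Broadcast Design

**Lemma 5.** Let $0<\epsilon\le1$, and let the integer $1\le d\le m$ satisfy $\big(15m/(\epsilon d)\big)^d<\epsilon N/2$. Then
$$E_{\rm B}\le(1+\epsilon)^2(1+4\epsilon^2)\frac{Jr^2m}{16dN^2}.$$

*Proof:* Fix a design and time fractions $\mathbf t$, and put $x_{ik}=\sqrt{t_k}\,w_{ik}$. Since $\sum_i\Vert\mathbf x_i\Vert_1\le\sqrt m$, at least $\epsilon N/2$ beams satisfy $\Vert\mathbf x_i\Vert_1\le b:=(1+\epsilon)\sqrt m/N$.

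For such a beam, form its *head* by rounding the $d$ largest coordinates down to multiples of $\epsilon b/d$ and setting the others to zero. Let $h$ be the sum of those $d$ coordinates before rounding. The other coordinates are at most $h/d$ and have sum at most $b-h$. Their squares thus sum to at most $h(b-h)/d\le b^2/(4d)$. Hence the residual, which is $\mathbf x_i$ minus its head, is nonnegative and has squared norm at most $(1+4\epsilon^2)b^2/(4d)$.

The number of possible heads is at most
$$\binom md\binom{d+\lfloor d/\epsilon\rfloor}{d}\le\Big(\frac{15m}{\epsilon d}\Big)^d,$$
so two beams $i,i'$ share a head. Their residuals have a nonnegative inner product, which gives
$$\Vert\mathbf x_i-\mathbf x_{i'}\Vert_2^2\le(1+4\epsilon^2)b^2/(2d).$$
Apply Lemma 2 with $\mathbf z=(\mathbf w_i+\mathbf w_{i'})/2$. By Lemma 1(a), both $D_i$ and $D_{i'}$ are at most $Jr^2\Vert\mathbf x_i-\mathbf x_{i'}\Vert_2^2/8$. ∎

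These two lemmas give our first main result.

**Theorem 1.** (a) For $N\ge16$, $2\log_2N\le m\le N$, and all $G>g>0$ and $\sigma>0$,
$$E_{\rm B}\asymp\min\Big\{\frac{Jr^2Q_{\rm B}}{N^2},\ \Phi\Big(\frac rN\Big)\Big\}.$$

(b) Fix $G,g,\sigma$ and let $N\to\infty$. If $\ln N/\ln m\to\ell\in(1,\infty)$ and $\ell$ is not an integer, then
$$E_{\rm B}\sim\frac{Jr^2m}{16\lfloor\ell\rfloor N^2}.$$
If instead $m=N^{o(1)}$ and $M\to\infty$, then $E_{\rm B}\sim Jr^2Q_{\rm B}/(16N^2)$.

Equal-power BGs achieve all these bounds.

*Proof:* (a) Note that $\ln M>1$ and $Q_{\rm B}\le m$. Lemma 3 gives the upper bound $2\Phi(r/N)$. For the other upper bound, let $d=\lfloor L/(20\ln M)\rfloor$. If $d=0$, then $m<20Q_{\rm B}$ and Lemma 3 suffices. Otherwise $d\ge L/(40\ln M)$, and
$$d\ln\frac{15m}d\le\frac{L\ln(600M\ln M)}{20\ln M}\le0.42L<\ln\frac N2.$$
Lemma 5 with $\epsilon=1$ gives $E_{\rm B}\le50Jr^2Q_{\rm B}/N^2$.

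For the lower bound, Lemma 1(d) reduces the task to proving $E_{\rm B}\gtrsim H(y)$ for $1\le y\le Q_{\rm B}$. For $y\le256$, use Lemma 4(a). For $y>256$, take $q=\lfloor y/12\rfloor\ge16$ and $d=\lceil2L/\ln q\rceil\le3L/\ln q$. Then $(q/4)^d\ge q^{d/2}\ge N$.

In this case $M\ln M>256$, which implies $Q_{\rm B}/12\ge\sqrt M$. Since $u/\ln u$ increases for $u\ge e$, we get $q/\ln q\le M/6$, and so $2dq\le m$. Now (2), $\lceil N/q\rceil\le2N/q$ and Lemma 1(b) give $E_{\rm B}\ge H(q)/16\asymp H(y)$.

(b) If $q=\lfloor m/(2d)\rfloor\to\infty$ and $q=o(N)$, the right side of (2) is asymptotic to $Jr^2m/(16dN^2)$.

In the first regime, $d=\lfloor\ell\rfloor$ satisfies the conditions of both Lemma 4(b) and Lemma 5 for large $N$, because $d<\ell<d+1$.

In the second regime, $L/\ln M\to\infty$, and $\ln(m/d)\sim\ln M$ whenever $d\asymp L/\ln M$. Use $d=\lceil(1+\epsilon)L/\ln M\rceil$ in Lemma 4(b) and $d=\lfloor(1-\epsilon)L/\ln M\rfloor$ in Lemma 5. In both regimes, let $\epsilon\to0$. ∎

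### C. Comparison with `CBE`

Let $N\ge16$ be a power of two. Some BG of `CBE` receives at most a fraction $1/\log_2N$ of the slots. Take two beams whose indices differ only in that bit, and let $\mathbf z$ be the signature of the one outside this BG. Lemma 2 shows that, with any decision rule,
$$E_{\tt CBE}\le\frac{\phi(2r/N)}{\log_2N}\le\frac{4\phi(r/N)}{\log_2N}.\tag{3}$$
By Lemma 4(a), a design with $2\log_2N$ BGs is better by a factor $\Omega(\log N)$, for all $G>g>0$ and $\sigma>0$.

The error bound of [1] is aimed at $g\to0$ and has the rate $G/(2N\sigma^2\log_2N)$. For $g>0$ and $N>4Jr^2\sigma^2/G$, the bound (3) is smaller than this rate. In that range, the bound of [1] can hold only with a prefactor that grows exponentially in $T$.

## IV. Beam Selection with Feedback

### A. Two-Stage Strategy

Let $N\ge16$, and let $\bar q$ divide $q\le N$. Partition the beams into $q$ *cells* of size $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$. Combine the cells into $\bar q$ *sectors* of $q/\bar q$ cells each. A sector has at most $2N/\bar q$ beams.

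The design consists of the $q$ cells and the intersections of each sector with the $n_0$ BGs of Lemma 4(a). All these BGs have equal powers, and there are at most $q+\bar qn_0$ of them.

**Algorithm 1** (list size $1\le K<q$, time share $0<\beta<1$)

1. Send each cell $n_1=\lfloor(1-\beta)T/q\rfloor$ times.
2. For each cell $a$, compute the likelihood ratio $Z_a$ of its samples under $P_{r/|a|}$ against $P_0$. Feed back the sectors that contain the $K$ cells with the largest ratios.
3. Send each of the $n_0$ BGs of each reported sector $\lfloor\beta T/(Kn_0)\rfloor$ times.
4. Return the ML beam in those sectors, using the samples of step 3.

**Lemma 6.** If $q+\bar qn_0\le m$, then
$$E_{\rm F}\ge\min\Big\{\frac{(1-\beta)K}{(K+1)q}\,\phi\Big(\frac r{\lceil N/q\rceil}\Big),\ \frac\beta{40K}\,\phi\Big(\frac{r\bar q}{2N}\Big)\Big\}.\tag{4}$$

*Proof:* Let $*$ be the cell containing $\theta$, and put $s=1/(K+1)$. If this cell is not shortlisted, some $K$ other cells satisfy $Z_*^{-Ks}\prod_aZ_a^s\ge1$. The $K+1$ factors are independent.

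Since $1-Ks=s$, the mean of $Z_*^{-Ks}$ equals the mean of $Z_*^s$ under $P_0$. By Lemma 1(c), each factor thus has mean at most $e^{-n_1s(1-s)\phi(x)}$, where $x=r/\lceil N/q\rceil$. Markov's inequality and a union bound show that the first stage fails with probability at most
$$q^K\exp\Big(-\frac K{K+1}n_1\phi(x)\Big).$$

In step 3, any two candidates are separated by at least $n_0/10$ BGs. This follows from the distance bound if they share a sector, and from the weight bound otherwise. Now (1) gives the second term. ∎

### B. Limit of Every Feedback Design

Lemma 3 is not tight when $m\ll L^2$. For this range, we find a set of beams that no BG splits well.

**Lemma 7.** For $N\ge16$ and all $m$, $E_{\rm F}\le32Jr^2M^2/N^2$.

*Proof:* Since $\sum_i\Vert\mathbf w_i\Vert_1\le m$, at least $N/2$ beams have $\Vert\mathbf w_i\Vert_1\le b:=2m/N$. For $\mathbf z\ge0$, let $\mathcal S(\mathbf z)$ be the set of those beams with $\mathbf w_i\ge\mathbf z$ in every coordinate. Put $\lambda=\ln(N/4)/b$, and choose $\mathbf z$ to maximize
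$$|\mathcal S(\mathbf z)|\,e^{\lambda\Vert\mathbf z\Vert_1}.$$
The maximum is attained at the coordinatewise minimum of some set of signatures, so $\Vert\mathbf z\Vert_1\le b$. Comparison with the zero vector gives $|\mathcal S(\mathbf z)|\ge(N/2)e^{-\lambda b}=2$.

Draw $i$ uniformly from $\mathcal S(\mathbf z)$, and let $\mathbf e_k$ be the $k$-th unit vector. By maximality, for every $k$ and $u\ge0$,
$$\mathbb P(w_{ik}-z_k\ge u)=\frac{|\mathcal S(\mathbf z+u\mathbf e_k)|}{|\mathcal S(\mathbf z)|}\le e^{-\lambda u}.$$
Hence $\mathbb E(w_{ik}-z_k)^2\le2/\lambda^2$ for every BG. Whatever the allocation $\mathbf t$, Lemma 1(a) shows that the average of $D_i(\mathbf t)$ over $\mathcal S(\mathbf z)$ is at most $Jr^2/\lambda^2$. The second smallest value is at most twice the average. Apply Lemma 2 and $1/\lambda\le4M/N$. ∎

**Theorem 2.** (a) For $N\ge16$, $2\log_2N\le m\le N$, and all $G>g>0$ and $\sigma>0$,
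$$E_{\rm F}\asymp\min\Big\{\frac{Jr^2Q_{\rm F}}{N^2},\ \Phi\Big(\frac rN\Big)\Big\}.$$

(b) Fix $G,g,\sigma$ and let $N\to\infty$, with $m/L^2\to\infty$ and $m=o(N)$. Then
$$E_{\rm F}\sim\frac{Jr^2m}{2N^2}.$$

Equal-power BGs and at most one feedback message suffice.

*Proof:* Lemmas 3 and 7 give the upper bounds.

(a) It suffices to prove $E_{\rm F}\gtrsim H(y)$ for $1\le y\le Q_{\rm F}$. For $y\le256$, use Lemma 4(a). Otherwise, take $\bar q=\lfloor\sqrt y/8\rfloor\ge2$, $q=\bar q^2$, $K=1$ and $\beta=1/2$. Since $n_0\le4L$, we have $q+\bar qn_0\le m/64+m/2\le m$.

By Lemma 1(b), the first term of (4) is at least $H(q)/16$. The same lemma gives $\phi(r\bar q/(2N))\ge H(q)/4$. Thus $E_{\rm F}\gtrsim H(q)\asymp H(y)$.

(b) Take $\bar q=\lfloor m^{3/4}L^{-1/2}\rfloor$, so that $\bar q^2/m\to\infty$ and $\bar qn_0=o(m)$. Let $q$ be the largest multiple of $\bar q$ not exceeding $m-\bar qn_0$. Then $q\sim m$. For fixed $K$ and $\beta$, the first term of (4) is asymptotic to
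$$(1-\beta)\frac K{K+1}\cdot\frac{Jr^2m}{2N^2},$$
and the second is of larger order. Let $K\to\infty$ and $\beta\to0$. ∎

**Corollary 1.** If $G,g,\sigma$ are fixed and $\ln N/\ln m\to\ell$ for a non-integer $\ell>1$, then $E_{\rm F}/E_{\rm B}\to8\lfloor\ell\rfloor$.

## V. Exact Beam Selection Deadline without Feedback

The exponent describes the limit $T\to\infty$ at fixed $N$. We now let the error target depend on the size of the problem. Throughout this section, $G,g,\sigma$ are fixed and $\ln N/\ln m\to\ell\in(1,\infty)$, with $\ell$ not an integer. Put
$$\tau=\lfloor\ell\rfloor,\qquad T_0=\frac{2N^2\ln m}{Jr^2m},\qquad\psi(y)=\lfloor y\rfloor+\sqrt{y-\lfloor y\rfloor}.$$
For $R>0$ and $\eta\ge0$, define
$$U(R,\eta)=\inf_{0<\rho\le1}(1+\rho)\Big(R+\frac\eta\rho\Big)=\begin{cases}(\sqrt R+\sqrt\eta)^2,&\eta\le R,\\ 2(R+\eta),&\eta\ge R,\end{cases}$$
and
$$\Psi(\ell,\eta)=\inf_{y>\tau}\ \psi(y)\max_{j\in\{0,\dots,\tau\}}\sqrt{\frac{U(\ell-j,\eta)}{y-j}}.\tag{5}$$
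The function $\psi$ is increasing and satisfies $\psi(y)\ge y$. The term $j=0$ therefore shows that $\Psi>0$.

### A. Normalized Signatures

If BG $k$ is sent $T_k$ times, let $v_{ik}=rw_{ik}\sqrt{JT_k/(2\ln m)}$. The Cauchy–Schwarz inequality gives
$$\frac1N\sum_i\Vert\mathbf v_i\Vert_1\le\sqrt{T/T_0}.\tag{6}$$
Let $S_j(\mathbf v)$ be the sum of the squared coordinates of $\mathbf v$ after its $j$ largest coordinates are removed.

The idea behind (5) is as follows. A typical beam shares its $j$ strongest BGs with at least about $m^{\ell-j}$ other beams. It must be distinguished from them using the remaining energy $S_j$. The next lemma says how much energy this requires.

**Lemma 8.** Fix $R,S>0$ and $\eta'\ge0$ with $S<U(R,\eta')$. There are a positive integer $V$ and a constant $c>0$ such that the following holds for large $m$. Suppose all $T_k$ are multiples of $V$. Suppose also that a set $\mathcal C$ of at least $m^R$ beams and a vector $\mathbf z\ge0$ satisfy
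$$\mathbf v_i\ge\mathbf z,\qquad\Vert\mathbf v_i-\mathbf z\Vert_2^2\le S\qquad(i\in\mathcal C).$$
Then every decision rule has error at least $cm^{-\eta'}$ on average over $\mathcal C$.

*Proof:* See Appendix B. ∎

### B. The Optimal Power Profile

The *flat profile* with parameters $a,y>0$ has $\lfloor y\rfloor$ coordinates equal to $a$ and one equal to $a\sqrt{y-\lfloor y\rfloor}$. Its $\ell_1$ norm is $a\psi(y)$, and its tail energies are $S_j=a^2(y-j)_+$. Such profiles meet the energy requirements at the least cost.

**Lemma 9.** Let $\mathbf v\ge0$ be a finite vector.

(a) If $S_j(\mathbf v)\ge a^2(y-j)$ for all integers $j\ge0$, then $\Vert\mathbf v\Vert_1\ge a\psi(y)$.

(b) If $S_j(\mathbf v)\ge U(\ell-j,\eta)$ for $j=0,\dots,\tau$, then $\Vert\mathbf v\Vert_1\ge\Psi(\ell,\eta)$.

*Proof:* (a) By scaling, take $a=1$. Let $j$ coordinates be at least one. If $j\ge y$, then $\Vert\mathbf v\Vert_1\ge\lceil y\rceil\ge\psi(y)$.

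Otherwise, the squares $u_k$ of the remaining coordinates lie in $[0,1]$ and sum to at least $y-j$. By concavity, we can transfer mass between two fractional $u_k$ until one reaches $0$ or $1$, without increasing $\sum_k\sqrt{u_k}$. Repeating this shows that $\sum_k\sqrt{u_k}\ge\psi(y-j)$. Finally, $j+\psi(y-j)=\psi(y)$.

(b) The sequence $S_j(\mathbf v)$ is convex in $j\ge0$ and is eventually zero. The sequence $U(\ell-j,\eta)$ is positive and concave on $\{0,\dots,\tau\}$, being an infimum of affine functions. Interpolate both linearly.

Since $\tau\ge1$, the separation theorem gives an affine function that lies below the first on $[0,\infty)$ and above the second on $[0,\tau]$. It is positive at $\tau$ and eventually nonpositive. It therefore has the form $a^2(y-j)$ with $y>\tau$. Part (a) and (5) give $\Vert\mathbf v\Vert_1\ge a\psi(y)\ge\Psi$. ∎

**Theorem 3.** Fix $G,g,\sigma$. Let $N\to\infty$ with $\ln N/\ln m\to\ell\in(1,\infty)$, where $\ell$ is not an integer. If $\delta\to0$ and $\ln(1/\delta)/\ln m\to\eta\in[0,\infty)$, then
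$$T_{\rm B}(\delta)\sim\Psi(\ell,\eta)^2\,\frac{2N^2\ln m}{Jr^2m}.$$
Equal-power BGs sent equally often attain this deadline.

*Proof:* See Appendix C for the converse and Appendix D for the construction. ∎

**Corollary 2.** We have $\Psi(\ell,0)=\lfloor\ell\rfloor+\sqrt{\ell-\lfloor\ell\rfloor}$. For $\eta\ge\ell$, we have $\Psi(\ell,\eta)^2=8\tau(\eta+\ell-\tau)$.

*Proof:* Let $\eta=0$. Taking $y=\ell$ gives $\Psi\le\psi(\ell)$. Every flat profile with $a^2(y-j)\ge\ell-j$ for $j\le\tau$ has norm at least $\psi(\ell)$ by Lemma 9(a). This proves equality.

Let $\eta\ge\ell$, so that $U(\ell-j,\eta)=2(\ell+\eta-j)$. The term $j=\tau$ and the inequality $\psi(y)^2/(y-\tau)\ge y^2/(y-\tau)\ge4\tau$ give the lower bound. At $y=2\tau\le\ell+\eta$, the maximum in (5) occurs at $j=\tau$, and equality holds. ∎

## VI. Discussion

### A. Number of BGs Needed

Let $N\ge16$ and $G\ge2g$, and put $\nu=\max\{3,N/r\}$. For $x\le1$ we have $\Phi(x)\asymp Jx$, and $\Phi(x)\le Jx$ always. In the range of Theorems 1(a) and 2(a), it follows that
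$$E_X\asymp\Phi(r/N)\min\{1,Q_X/\nu\}.$$
By Lemma 3, no number of BGs gives more than $2\Phi(r/N)$. Among $m\ge2\log_2N$, the number needed to attain a constant fraction of this limit therefore has the following order.

| Mode | Number of BGs |
|---|---|
| Broadcast | $\nu\ln N/\ln\nu$ |
| Feedback | $\nu+\sqrt\nu\,\ln N$ |

### B. System Design Insights

- If $G/g$ is at least of order $N$, then $O(\log N)$ BGs suffice for a constant fraction of the optimal exponent. If $G/g\ge2$ is fixed, order $N$ BGs are necessary, even with feedback.
- In the regime of Theorem 3, the reliability target determines the grouping. For $\eta=0$, it is asymptotically optimal to place each beam in $\lceil\ell\rceil$ BGs, one of which is larger than the others. For $\eta\ge\ell$, the corresponding choice is $2\lfloor\ell\rfloor$ BGs of nearly equal size.
- Unequal powers within a BG improve none of the orders or leading constants found here.

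## VII. Conclusion

For the stationary model of `CBE` with known gains, we characterized the dependence of the optimal error exponent on the number of BGs up to absolute constants, for $N\ge16$ and $2\log_2N\le m\le N$. For fixed gains and non-integer $\ell>1$, we also found the exact gain from feedback and the asymptotically exact broadcast deadline. We have not determined the broadcast constants at integer $\ell$, the feedback constant for $m=O(\ln^2N)$, or the deadline with feedback. Abruptly changing channels are not covered.

## Appendix A: Proof of Lemma 1

(a) The Gaussian divergence formula gives
$$D(P_x\Vert P_y)=\frac12\int_y^x\frac{u-y}{(1+y)(1+u)}\,du+\kappa\frac{(x-y)^2}{1+y}\le\Big(\frac14+\kappa\Big)(x-y)^2.$$
Write $\mu_x=g(1+x)$. For an observation $Y$, the log-likelihood ratio is a constant plus $Y^2(\mu_y^{-1}-\mu_x^{-1})/(4\sigma^2)$. Under $P_x$, $\operatorname{Var}(Y^2)=8\sigma^4\mu_x^2+8\sigma^2\mu_x^3$. The variance of the log-likelihood ratio is therefore
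$$\frac{(x-y)^2}{(1+y)^2}\Big(\frac12+2\kappa(1+x)\Big)\le(1+x)J(x-y)^2.$$

(b) We have
$$\phi(x)=\frac12\Big(\ln(1+x)-\frac x{1+x}\Big)+\frac{\kappa x^2}{1+x},\qquad\frac{\phi'(x)}x=\frac{J+\kappa x}{(1+x)^2}.$$
The last expression is positive and decreases from $J$. The claims follow by integration and by comparing the first formula with $\Phi$.

(c) Put $u=x/(1+x)$. A Gaussian integral gives
$$-\ln\int p_0^{1-s}p_x^s=\frac{\ln(1-su)-s\ln(1-u)}2+\frac{\kappa s(1-s)u^2}{(1-u)(1-su)}=\sum_{n\ge2}\Big(\frac1{2n}+\kappa\Big)(s-s^n)u^n.$$
Also $\phi(x)=\sum_{n\ge2}(\frac1{2n}+\kappa)u^n$, and $s-s^n\ge s(1-s)$ for $n\ge2$.

(d) The first claim follows from $\phi(x)\le\phi(ax)\le a^2\phi(x)$ for $a\ge1$.

If $r\ge N$, take $y=1$. For $x\ge1$ we have $x/(1+x)\le\frac34\ln(1+x)$, and hence $\phi(x)\ge\Phi(x)/4$.

If $r<N$, take $y=\min\{Q,N/r\}$. The formula for $\phi'$ gives $\phi(x)\ge Jx^2/8$ for $x\le1$. Thus $H(y)\ge\frac18\min\{Jr^2Q/N^2,Jr/N\}$, and $Jr/N\ge\Phi(r/N)$. ∎

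## Appendix B: Proof of Lemma 8

A vector $\mathbf v$ in the convex hull of $\mathbf z$ and the $\mathbf v_i$, $i\in\mathcal C$, defines a law $\mathbb P_{\mathbf v}$. Under this law, BG $k$ with $T_k>0$ returns samples from $P_{x_k}$, where $x_k=v_k\sqrt{2\ln m/(JT_k)}\in[0,r]$.

By Lemma 1(a), $D(\mathbb P_{\mathbf v}\Vert\mathbb P_{\mathbf v'})\le\Vert\mathbf v-\mathbf v'\Vert_2^2\ln m$, and the log-likelihood ratio has variance $O(\ln m)$. Chebyshev's inequality with deviation $(\ln m)^{3/4}$ gives, uniformly over events $\mathcal A$ and such vectors,
$$\mathbb P_{\mathbf v'}(\mathcal A)\ge m^{-\Vert\mathbf v-\mathbf v'\Vert_2^2-o(1)}\big(\mathbb P_{\mathbf v}(\mathcal A)-o(1)\big).\tag{7}$$

*Step 1: sphere packing.* Fix $0<\gamma\le1$ with $\gamma^2S<R$, and put $\mathbf v_i'=\mathbf z+\gamma(\mathbf v_i-\mathbf z)$. Draw $i$ uniformly from $\mathcal C$ and observations from $\mathbb P_{\mathbf v_i'}$. Their mutual information is at most
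$$\max_iD(\mathbb P_{\mathbf v_i'}\Vert\mathbb P_{\mathbf z})\le\gamma^2S\ln m.$$
By Fano's inequality, the average error under these laws is at least $1-\gamma^2S/R-o(1)$. If $S<R$, we may take $\gamma=1$, which proves the case $\eta'=0$.

In general, (7) shows that the true average error is at least $m^{-(1-\gamma)^2S-o(1)}$. Letting $\gamma$ approach $\min\{1,\sqrt{R/S}\}$ gives the lower bound
$$m^{-(\sqrt S-\sqrt R)_+^2-o(1)}.\tag{8}$$

*Step 2: straight line.* Suppose $S>4R$. Take a rational $\alpha\in(0,1)$ with denominator $V$. Split the slots of each BG into two parts, in proportions $\alpha$ and $1-\alpha$. The squared distances for the two parts are scaled by these factors.

The vectors $\mathbf v_i-\mathbf z$ are nonnegative, so $\Vert\mathbf v_i-\mathbf v_{i'}\Vert_2^2\le2S$. The midpoint of any such pair is thus within squared distance $S/2$ of both.

Fix the observations of the first part. For $i\ne i'$, one of the events $\{\hat\theta\ne i\}$ and $\{\hat\theta\ne i'\}$ has probability at least $1/2$ under the midpoint law for the second part. By (7), at most one beam of $\mathcal C$ has conditional error below a common threshold $\pi=m^{-(1-\alpha)S/2-o(1)}$.

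Let $\tilde\theta$ be that beam, or any beam if there is none. This rule uses only the first part, so it obeys (8) with $\alpha S$ in place of $S$. Moreover, $\mathbb P_i(\hat\theta\ne i)\ge\pi\,\mathbb P_i(\tilde\theta\ne i)$. The average error is therefore at least $m^{-f(\alpha)-o(1)}$, where
$$f(\alpha)=(\sqrt{\alpha S}-\sqrt R)_+^2+(1-\alpha)S/2.$$
As $\alpha\to4R/S$, we have $f(\alpha)\to S/2-R$.

Now let $\eta'>0$. The condition $S<U(R,\eta')$ says that $(\sqrt S-\sqrt R)_+^2<\eta'$ if $S\le4R$, and that $S/2-R<\eta'$ if $S>4R$. Use Step 1 in the first case. In the second, use Step 2 with $\alpha$ close enough to $4R/S$. ∎

## Appendix C: Converse of Theorem 3

Fix $0<\epsilon<1/3$, and write $U_j=U(\ell-j,\eta)$. Take $\eta'=0$ if $\eta=0$, and $0<\eta'<\eta$ otherwise. By continuity, we can choose $\eta'$ and $0<R_j<\ell-j$ so that
$$(1-\epsilon)U_j<U(R_j,\eta')\qquad(j=0,\dots,\tau).$$
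Let $V$ be a common multiple of the integers that Lemma 8 gives for these $\tau+1$ cases.

Consider any scheme with $T\le(1-3\epsilon)^2\Psi^2T_0$. Round each $T_k$ up to a multiple of $V$, which can only help the receiver. This adds at most $Vm=o(T_0)$ slots. By (6), the mean of $\Vert\mathbf v_i\Vert_1$ is then at most $(1-2\epsilon)\Psi$ for large $N$. Hence at least $\epsilon N$ beams have $\Vert\mathbf v_i\Vert_1<(1-\epsilon)\Psi$.

Apply Lemma 9(b) to $\mathbf v_i/(1-\epsilon)$. Each of these beams has some $j\le\tau$ with $S_j(\mathbf v_i)<(1-\epsilon)^2U_j$. One value of $j$ serves at least $\epsilon N/(\tau+1)$ of them.

For each such beam, form a head by rounding its $j$ largest coordinates down to multiples of $1/\ln m$ and setting the rest to zero. The residual is nonnegative. For large $m$, its squared norm is at most
$$(1-\epsilon)^2U_j+j/\ln^2m\le(1-\epsilon)U_j.$$

Group these beams into classes by head. There are at most $(m(1+\Psi\ln m))^j=m^{j+o(1)}$ classes. Those with fewer than $m^{R_j}$ members contain $o(N)$ beams in total, since $j+R_j<\ell$. Lemma 8 applies to every other class.

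The overall error is thus at least $c'm^{-\eta'}$, for a constant $c'>0$ that does not depend on the scheme. This exceeds $\delta$ for large $N$. Let $\epsilon\to0$. ∎

## Appendix D: Construction for Theorem 3

Fix $y>\tau$ and $a>0$ with $a^2(y-j)>U(\ell-j,\eta)$ for $j=0,\dots,\tau$. Let $a_1,\dots,a_{\lceil y\rceil}$ be the nonzero coordinates of the flat profile, and let $A=a\psi(y)$ be their sum. By (5), $A$ can be made arbitrarily close to $\Psi$. It suffices to reach error $\delta$ with $(1+o(1))A^2T_0$ slots.

*Design.* Position $p$ has an alphabet of size $q_p=\lfloor ma_p/A\rfloor$. Draw $\lceil(1+1/\ln m)N\rceil$ independent uniform words. Call a word *bad* if, for some set $I$ of positions, more than $Nm^{-|I|}\ln^2m$ other words agree with it on $I$.

The expected number of words agreeing with a given word on $I$ is $O(Nm^{-|I|})$, and there are boundedly many sets $I$. By Markov's inequality, a word is bad with probability $O(1/\ln^2m)$. With probability $1-o(1)$, fewer than $N/\ln m$ words are therefore bad.

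Since $N/m$ grows as a power of $m$, the Chernoff bound also shows that, with probability $1-o(1)$, every symbol in every position $p$ occurs at most $(1+o(1))N/q_p$ times. Fix an outcome with both properties, and assign $N$ words that are not bad to the beams. No two of them agree in more than $\tau$ positions, since $Nm^{-\tau-1}\ln^2m<1$.

Form one equal-power BG for each position and symbol. There are at most $\sum_pq_p\le m$ BGs. Send each one $n=\lceil A^2T_0/m\rceil$ times. Since $T_0/m\to\infty$, this takes at most $(1+o(1))A^2T_0$ slots. By Lemma 1(b), every BG $B$ in position $p$ satisfies
$$n\,\phi(r/|B|)\ge(1-o(1))\,a_p^2\ln m.\tag{9}$$

*Error probability.* Let $Z_B$ be the likelihood ratio of the samples of $B$ under $P_{r/|B|}$ against $P_0$. ML decoding maximizes the product of $Z_B$ over the BGs containing a beam.

Fix $\theta$ and a set $I$ of $j\le\tau$ positions. Let $\mathcal C_I$ be the set of beams that agree with $\theta$ exactly on $I$, so that $|\mathcal C_I|\le m^{\ell-j+o(1)}$. Let $W_i$ be the product of the ratios for beam $i$ over the positions outside $I$. The BGs appearing in $W_i$ for $i\in\mathcal C_I$ do not contain $\theta$. Hence $W_\theta$ is independent of the family $(W_i)_{i\in\mathcal C_I}$.

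For $0<\rho\le1$ and $s=1/(1+\rho)$, Markov's and Jensen's inequalities give
$$\mathbb P_\theta(\exists i\in\mathcal C_I:W_i\ge W_\theta)\le\mathbb E[W_\theta^{-s\rho}]\Big(\sum_{i\in\mathcal C_I}\mathbb E[W_i^s]\Big)^\rho.$$
We have $1-s\rho=s$ and $\sum_{p\notin I}a_p^2\ge a^2(y-j)$. By Lemma 1(c) and (9), each expectation on the right is at most $m^{-s(1-s)a^2(y-j)+o(1)}$. The probability is therefore at most
$$m^{\,\rho(\ell-j)-\frac\rho{1+\rho}a^2(y-j)+o(1)}.$$

By the definition of $U$, some fixed $\rho\in(0,1]$ satisfies $(1+\rho)(\ell-j+\eta/\rho)<a^2(y-j)$. For this $\rho$, the power of $m$ is below $-\eta$ by a positive constant. Summing over the boundedly many sets $I$ gives an error below $\delta$ for large $N$. ∎
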